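# A microscopic limit for the susceptibility of Gaussian basis pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity analysis of sparse reconstruction rests on a local susceptibility, the response of one variable to a field acting on it. For basis pursuit this response is a staircase at every finite size $N$, and a susceptibility appears only after $N$ is sent to infinity. We determine how one picture turns into the other. We treat noiseless basis pursuit with an i.i.d. Gaussian matrix and an i.i.d. sub-Gaussian sparse signal, at a fixed sampling ratio in the error-prone phase. For a field $f\to0$ on a nonzero coordinate, the response is asymptotically linear, with the cavity slope, if and only if $N|f|\to\infty$. For $f$ of order $1/N$, the rescaled staircase converges in finite-dimensional distributions to the solution of an infinite random linear program with no free parameters. The limit has $1/\pi$ steps per unit length and an explicit law of step heights. For $1/N\ll|f|\ll1$, the rescaled responses of the other nonzero coordinates have the empirical finite-dimensional distributions of a fractional Brownian motion of Hurst index $2/3$.

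## I. Introduction

A sparse vector $x_0\in\mathbb R^N$ can often be recovered from $M<N$ measurements $y=Hx_0$ by minimizing $\|x\|_1$ subject to $Hx=y$. This is basis pursuit [1]. For Gaussian $H$ it has a sharp transition between exact recovery and an error-prone phase [2, 3], which the replica method also finds [4].

Ramezanali, Mitra and Sengupta [5, 6] rederived the mean field theory by a zero-temperature cavity argument, whose central object is the local susceptibility. One adds a field to a single variable,

$$x(f)=\operatorname*{argmin}\{\|x\|_1-fx_a:\ Hx=y\},\tag{1}$$

and measures the slope of $x_a(f)$. Section V of [5] points out a difficulty. Problem (1) is a linear program, so $x_a(f)$ is a staircase, with derivative zero almost everywhere. The authors obtain a susceptibility numerically by fitting a line to the averaged staircases. This leaves open the range of fields on which such a fit is valid, the nature of the response below that range, and the reaction of the remaining variables.

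The rigorous mean field literature addresses a coarser scale. Message passing and Gaussian comparison give the risk and the empirical distribution of the Lasso [7–9], and the risk of the minimum $\ell_1$-norm interpolator [10]. Methods that differentiate the estimator [11] use a degrees-of-freedom correction, which is singular when exactly $M$ variables are active, as they are here. A field of order $1/N$ changes the optimal cost, beyond its linear term, by only order $N^{-2}$.

We resolve the response on all these scales. The cavity slope is correct precisely when $|f|\gg1/N$, with no logarithmic loss. At the scale $1/N$, the neighborhood of the optimal vertex is described by an infinite linear program, and the limiting staircase is the same throughout the error-prone phase.

Several ideas come from earlier work. Computing with one basis at a time is standard in the probabilistic analysis of the simplex method [12]. Exact densities and Kac–Rice formulas for penalized estimators appear in [13, 14], and conditional laws of the design given the estimator in [15]. Poisson statistics in selective inference are studied in [16]. The uniqueness step of Lemma 7 expresses the convexity of Gordon's auxiliary problem [8]. Passing to an infinite optimization problem follows Aldous's objective method [17]. The cubic balance behind the index $2/3$ is analogous to the exponent $3$ of Aldous and Percus [18]. Staircase responses of spin glasses are analyzed by physics methods in [19].

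Section II fixes the model and recalls the mean field equations. Section III states the results. Section IV deduces them from two propositions. The appendices prove these propositions and compute the statistics of the limiting staircase.

## II. Formulation and Mean Field Equations

Let $\eta(z;\theta)=\operatorname{sign}(z)(|z|-\theta)_+$, and let $Z$ be standard normal. We assume the following throughout.

* $H$ is $M\times N$ with independent $\mathcal N(0,1/M)$ entries, and $y=Hx_0$.
* The entries of $x_0$ are independent copies of a sub-Gaussian variable $X_0$, independent of $H$, with $P(X_0\ne0)=\rho\in(0,1)$.
* $M/N\to\alpha$, where

$$0<\alpha<\alpha_c(\rho):=\min_{\kappa\ge0}\{\rho(1+\kappa^2)+(1-\rho)E\,\eta(Z;\kappa)^2\}.\tag{2}$$

Under (2), the probability that basis pursuit returns $x_0$ tends to zero [2, 3]. Its solution is almost surely unique, because the columns of $H$ are in general position [20].

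With $Z$ independent of $X_0$, the cavity equations of [5, 6] read

$$E\big[\eta(X_0+\sigma_\xi Z;\theta)-X_0\big]^2=\alpha\sigma_\xi^2,\qquad P(|X_0+\sigma_\xi Z|>\theta)=\alpha .\tag{3}$$

They have exactly one positive solution $(\sigma_\xi,\theta)$, as Appendix B confirms. In the notation of [5], $\theta=\sigma_{\rm eff}^2$, and the average local susceptibility is $\bar\chi=\alpha\theta$. We need one further constant,

$$\varphi=\text{the density of }|X_0+\sigma_\xi Z|\text{ at }\theta .$$

The site $a$ is fixed. "With high probability" (w.h.p.) means with probability tending to one.

An $n_1\times n_2$ matrix $Y$ has the *matrix Student law* $\mathcal T_\nu$ if its density is proportional to

$$\det(I+YY^{\rm T})^{-(\nu+n_1+n_2-1)/2}.\tag{4}$$

We use these standard facts [21]. The family is invariant under transposition and under orthogonal maps on either side. Submatrices are again $\mathcal T_\nu$. One can write $Y=GW^{-1/2}$, where $G$ is standard Gaussian and $W$ is an independent standard Wishart matrix of size $n_2$ with $n_2+\nu-1$ degrees of freedom. In particular, a single row or column is a standard Gaussian vector divided by an independent $\chi_\nu$ variable.

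## III. The Response at Finite Size

**Theorem 1 (range of linear response).**

(a) There are random variables $z$, converging in law to $X_0+\sigma_\xi Z$, such that $x_a(f)-\eta(z+\theta f;\theta)\to0$ in probability for each fixed $|f|<1$. Also $P(x_a(0)\neq0)\to\alpha$.

(b) Let $0\ne f_N\to0$. Given $x_a(0)=0$, we have $x(f_N)=x(0)$ w.h.p. Given $x_a(0)\ne0$,

$$\frac{x_a(f_N)-x_a(0)}{f_N}\to\theta\ \text{ in probability}\quad\Longleftrightarrow\quad N|f_N|\to\infty .$$

If $Nf_N\to0$, then $x(f_N)=x(0)$ w.h.p.

Part (a) is the single-site equation of [5]. Part (b) justifies their fit. Perturb each site in turn with $1/N\ll|f|\ll1$. By exchangeability and Markov's inequality, the average of the $N$ slopes, truncated at any fixed level above $\theta$, converges in probability to $\bar\chi$.

*The infinite program.* Let $(\delta_i)_{i\in\mathcal R}$ and $(\delta_j)_{j\in\mathcal C}$ be the points of two independent unit-rate Poisson processes on $(0,\infty)$, each listed in increasing order. Let $D$ be an independent array with rows $\{a\}\cup\mathcal R$ and columns $\mathcal C$, all of whose finite submatrices are $\mathcal T_3$. For finitely supported $(u_j)_{j\in\mathcal C}$, put $u_i=\sum_jD_{ij}u_j$ for every row $i$, including $a$. Consider

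$$\text{minimize}\ \ \sum_{j\in\mathcal C}\delta_ju_j-k\,u_a\qquad\text{subject to}\quad u_j\ge0\ (j\in\mathcal C),\quad u_i\ge-\delta_i\ (i\in\mathcal R).\tag{5}$$

**Theorem 2 (the limiting staircase).** For each $k\in\mathbb R$, problem (5) almost surely has a unique minimizer. Let $\mathcal X(k)$ be the value of $u_a$ there. Given $x_a(0)\neq0$,

$$N\varphi\Big[x_a\Big(\frac{k}{N\varphi\theta}\Big)-x_a(0)\Big]\ \Longrightarrow\ \mathcal X(k)$$

in finite-dimensional distributions. The process $\mathcal X$ has stationary increments and a version that is a nondecreasing step function. Moreover:

(a) Given $x_a(0)\ne0$, the probability that $x(k/(N\varphi\theta))=x(0)$ converges to

$$P(\mathcal X(k)=0)=E\exp\Big(-\frac{|k|}{\sqrt{2\pi}\,\chi_3}\Big).$$

(b) For bounded measurable $\psi$,

$$E\sum_{\text{steps in }(0,1]}\psi(\text{height})=\frac1\pi\,E\,\psi\big(\sqrt{2\pi}\,\chi_2\,\mathcal E\big),$$

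where $\mathcal E$ is a unit exponential variable independent of $\chi_2$.

(c) $E\mathcal X(k)=k$, and $\mathcal X(k)/k\to1$ in probability as $|k|\to\infty$.

The sampling ratio and the law of the signal thus enter only through the units of the two axes.

For the other variables, let $\mathcal B$ be the centered Gaussian process with $\mathcal B(0)=0$ and $E(\mathcal B(t)-\mathcal B(t'))^2=|t-t'|^{4/3}$. This is fractional Brownian motion of Hurst index $2/3$.

**Theorem 3 (the other variables).** Let $f_N\to0$ and $N|f_N|\to\infty$, and put

$$\Delta_N=\Big(3\sqrt{\pi/2}\;\frac{\theta^2f_N^2}{N\varphi}\Big)^{1/3}.$$

Fix $t_1,\dots,t_n\in\mathbb R$. Given $x_a(0)\neq0$, the empirical distribution of the vectors

$$\Big(\frac{x_b(t_lf_N)-x_b(0)}{\Delta_N}\Big)_{l\le n},\qquad b\in\operatorname{supp}x(0),$$

converges weakly, in probability, to the law of $(\mathcal B(t_l))_{l\le n}$.

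Between active sites, the off-diagonal susceptibility measured at field $f$ is therefore of order $(N|f|)^{-1/3}$. The estimate $O(M^{-1/2})$, obtained in [5] for smooth penalties, does not carry over to basis pursuit.

## IV. Outline of the Proof

*Freeing the site.* For a slope $\ell$, let $\tilde x(\ell)$ minimize

$$\ell x_a+\sum_{b\ne a}|x_b|\qquad\text{subject to }Hx=y.\tag{6}$$

Optimality means that some $s\perp\ker H$ has $s_a=\ell$ and $s_b\in\partial|\cdot|(\tilde x_b)$ for $b\neq a$. The coordinate $\tilde x_a(\ell)$ is nonincreasing in $\ell$. When the minimizers of (6) are unique, convexity gives

$$x(f)=\tilde x(1-f)\ \text{ if }\tilde x_a(1-f)>0,\qquad x(f)=\tilde x(-1-f)\ \text{ if }\tilde x_a(-1-f)<0,\tag{7}$$

and $x_a(f)=0$ otherwise. So it suffices to study (6).

*Gaps and tableau.* Fix a bounded sequence of slopes $\ell$, and call $(\tilde x,s)$ the base solution. Let $S=\{a\}\cup\{b:\tilde x_b\ne0\}$. Put $\varsigma_a=1$ and $\varsigma_b=\operatorname{sign}s_b$ for $b\ne a$. Define the *gaps*

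$$\delta_i=N\varphi|\tilde x_i|\quad(i\in S\setminus\{a\}),\qquad \delta_j=N\varphi\theta(1-|s_j|)\quad(j\notin S),$$

and the *tableau* $D_{ij}=-\varsigma_i(H_S^{-1}H_{S^c})_{ij}\varsigma_j$.

**Proposition 4.** W.h.p. the solution of (6) is unique and $|S|=M$. Furthermore:

(a) The variable $\tilde x_a+\theta\ell$ and the two families of gaps converge jointly in law to $X_0+\sigma_\xi Z$ and two unit-rate Poisson processes, all three independent.

(b) In either family, if $1\ll h\ll N$, the number of gaps below $h$ is $(1+o_P(1))h$. On an event of high probability, the expected number of gaps in any interval is at most a constant times its length.

(c) Conditionally on $x_0$ and the base solution, $D=D_0+A^{1/2}YB^{1/2}$. Here $D_0,A,B$ are fixed, $A$ and $B$ have corank one, and $Y$ is a $\mathcal T_3$ map from the range of $B$ to the range of $A$. The matrices $D_0$, $A-I$, $B-I$ have rank at most two, and w.h.p. their entries are $O(\log^2N/N)$.

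*Localizing the response.* Lower the slope by $f=k/(N\varphi\theta)$ and rescale the changes as

$$u_b=N\varphi\,\varsigma_b\,\Delta\tilde x_b,\qquad v_b=N\varphi\theta\,\varsigma_b\,\Delta s_b .$$

The linear constraints become $u_S=Du_{S^c}$ and $v_{S^c}=-D^{\rm T}v_S$. The new pair is optimal if $|s_b+\Delta s_b|\le1$ for $b\neq a$, and

$$\begin{aligned}&v_a=-k,\\&u_i\ge-\delta_i,\quad v_i\le0,\quad (u_i+\delta_i)v_i=0&&(i\in S\setminus\{a\}),\\&u_j\ge0,\quad v_j\le\delta_j,\quad u_j(\delta_j-v_j)=0&&(j\notin S).\end{aligned}\tag{8}$$

These are the optimality conditions of (5).

Choose a scale $K\ge|k|$ and put

$$L=K^{0.7},\qquad w(k)=\big(3\sqrt{\pi/2}\;k^2\big)^{1/3},\qquad w=w(K).$$

Call a site *far* if its gap exceeds $L$. Let $I\subset S\setminus\{a\}$ and $J\subset S^c$ collect the sites with gap at most $L$, and let $I_a=I\cup\{a\}$. The *local problem* is (5) restricted to the block $D_{I_aJ}$. We extend its solution by setting $u_j=0$ and $v_i=0$ at far sites and using the linear constraints.

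**Proposition 5.** Let $K\to\infty$ with $K=O(N)$, and let $|k|\le K$.

(a) W.h.p. the local problem has a unique solution, and its extension gives $\tilde x(\ell-f)$.

(b) If $\liminf|k|/K>0$, then in probability $u_a/k\to1$ and $M^{-1}\sum_bu_b^2/w(k)^2\to1$.

(c) Take finitely many fields $|k_l|\le K$. Up to errors that are $o_P(w)$ uniformly in $i$, the values $u_i(k_l)$ at far sites $i\in S$ are conditionally centered Gaussian, with covariance $C_{ii'}\Sigma_{ll'}$. The conditioning includes the base solution, the entries of $C-I$ tend to zero uniformly, and $\Sigma=O_P(w^2)$. The other sites contribute $o_P(Mw^2)$ to $\sum_bu_b(k_l)^2$.

For the infinite program, as $K\to\infty$, the extension satisfies (8) w.h.p., and $u_a/k\to1$ under the hypothesis of (b).

The slope $\theta$ has a simple origin. The basis keeps its size, so as many variables enter it as leave it. In the original units, small dual gaps are $\theta$ times as dense as small primal gaps. This fixes the ratio of primal to dual displacement at $\theta$.

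*Proof of Theorem 2, except for the formulas in (a), (b) and the mean in (c).* A solution of (8) with finitely many nonzero $u_j$ and $v_i$ is optimal in (5), by weak duality. It is the unique optimum, because strict complementarity holds almost surely in the local problem, and the inequalities at far sites are strict (Appendix C). Proposition 5 with $K\to\infty$ therefore gives almost sure existence and uniqueness. It also gives $\mathcal X(k)/k\to1$.

Fix finitely many values of $k$. Proposition 5(a) holds along every admissible sequence $K\to\infty$. So for a large fixed $K$, the local problem gives the true response with probability close to one, both for large $N$ and in the infinite program.

For fixed $K$, the data of the local problem converge in law to those of the infinite program, by Proposition 4(a),(c). They are asymptotically independent of $\tilde x_a(\ell)$. Almost surely, a solution of the limiting local problem has an optimal basis that is stable under small changes of the data. Hence

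$$N\varphi\big[\tilde x_a\big(\ell-k/(N\varphi\theta)\big)-\tilde x_a(\ell)\big]\Longrightarrow\mathcal X(k),\tag{9}$$

asymptotically independently of $\tilde x_a(\ell)$. The probability of the event $u=0$ converges as well.

The limit (9) holds for every bounded sequence $\ell$. Applying it also at $\ell-k_0/(N\varphi\theta)$ shows that $\mathcal X$ has stationary increments. Finally take $\ell=\pm1$ and use (7), noting that the limit law of $\tilde x_a(\pm1)$ has no atom at zero. Appendix D proves the remaining assertions. ∎

*Proof of Theorem 1.* Put $z=\tilde x_a(0)$. Proposition 5(b), with $K$ of order $N$, gives $\tilde x_a(\ell)=z-\theta\ell+o_P(1)$ for fixed $\ell$. Together with Proposition 4(a), (7) and (3), this proves (a).

By monotonicity, $\tilde x_a(\pm1-f_N)=z\mp\theta+o_P(1)$ when $f_N\to0$. So w.h.p. the same case of (7) applies at $0$ and at $f_N$. In the case $x_a=0$, both problems reduce to basis pursuit without column $a$, and nothing moves. In the other cases, Proposition 5(b) gives the slope $\theta$ when $N|f_N|\to\infty$.

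The fields at which a given point is optimal form an interval. Theorem 2(a) therefore shows that the probability of no response tends to one if $Nf_N\to0$. It also shows that this probability stays positive along any subsequence on which $Nf_N$ is bounded. ∎

*Proof of Theorem 3.* Take $\ell=\pm1$, $k_0=N\varphi\theta f_N$, $k_l=t_lk_0$ and $K=|k_0|\max_l|t_l|$. We may assume the $t_l$ distinct and nonzero. Note that $\Delta_N=w(k_0)/(N\varphi)$.

Proposition 5(c) and Chebyshev's inequality give

$$M^{-1}\sum_bu_b(k_l)u_b(k_{l'})=\Sigma_{ll'}+o_P(w^2).$$

Apply Proposition 5(b) at the base slope $\ell$, and again at each base slope $\ell-t_lf_N$. This gives

$$\frac{\Sigma_{ll}}{w(k_0)^2}\to|t_l|^{4/3},\qquad \frac{\Sigma_{ll}-2\Sigma_{ll'}+\Sigma_{l'l'}}{w(k_0)^2}\to|t_l-t_{l'}|^{4/3}.$$

So $\Sigma/w(k_0)^2$ converges to the covariance of $\mathcal B$. The conditional correlations between distinct far sites vanish uniformly. The empirical average of a bounded Lipschitz function thus has vanishing conditional variance, and it converges to its expectation under $\mathcal B$. The signs $\varsigma_i$ are part of the conditioning and do not change the centered Gaussian law. Equation (7) completes the proof. ∎

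## V. Afterword

The cavity susceptibility is the mean slope of a stationary random staircase. In the limit, steps occur on average once per field increment $\pi/(N\varphi\theta)$, and their mean height is $\pi/(N\varphi)$. Linear response sets in once many steps are crossed.

Our proofs use the Gaussian law of $H$, and they give finite-dimensional convergence only. We do not treat noise, other matrix ensembles, or the critical point $\alpha=\alpha_c$. The cost scale $N^{-2}$ suggests that the thermal susceptibility $\beta\Delta Q$ of [5] departs from $\bar\chi$ at inverse temperatures of order $N^2$. We have not proved this.

## Appendix A: The Tableau and the Cavity Field

Let $\mathcal K$ be a uniformly random subspace of $\mathbb R^n$, of codimension $n_1$ and dimension $n_2$. For each set $S$ of size $n_1$, almost surely

$$\mathcal K=\{u:u_S=-Tu_{S^c}\},\qquad\mathcal K^\perp=\{v:v_{S^c}=T^{\rm T}v_S\},$$

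and $T$ is $\mathcal T_1$. For $\mathcal K=\ker H$ we have $T=H_S^{-1}H_{S^c}$.

**Lemma 6.** Fix unit vectors $e\in\mathbb R^S$ and $e'\in\mathbb R^{S^c}$. Put $t=e^{\rm T}Te'$ and $\Lambda=1+t^2$. Define $r\perp e$ and $r'\perp e'$ by

$$Te'=te+\sqrt\Lambda\,r,\qquad T^{\rm T}e=te'+\sqrt\Lambda\,r'.$$

Then $T=T_0+A^{1/2}YB^{1/2}$, where

$$T_0=t\,ee'^{\rm T}+\sqrt\Lambda\,(re'^{\rm T}+er'^{\rm T})+t\,rr'^{\rm T},\qquad A=I-ee^{\rm T}+rr^{\rm T},\qquad B=I-e'e'^{\rm T}+r'r'^{\rm T}.$$

The variables $t,r,r',Y$ are independent. The scalar $t$ is Cauchy, $r$ and $r'$ are $\mathcal T_2$ vectors in $e^\perp$ and $e'^\perp$, and $Y:e'^\perp\to e^\perp$ is $\mathcal T_3$.

*Proof.* Use orthonormal bases beginning with $e$ and $e'$. Write the lower right block of $T$ as $t\,rr'^{\rm T}+X$, and define $Y$ by $X=A^{1/2}YB^{1/2}$. The first diagonal entry of $I+TT^{\rm T}$ is $\Lambda(1+|r'|^2)$. Its Schur complement is $A+XB^{-1}X^{\rm T}$, with $A,B$ restricted to their ranges. Hence

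$$\det(I+TT^{\rm T})=\Lambda(1+|r|^2)(1+|r'|^2)\det(I+YY^{\rm T}).$$

The Jacobian of $(t,r,r',Y)\mapsto T$ is $\Lambda^{(n-2)/2}(1+|r|^2)^{(n_2-1)/2}(1+|r'|^2)^{(n_1-1)/2}$. By (4), the joint density is therefore proportional to

$$\Lambda^{-1}\,(1+|r|^2)^{-(n_1+1)/2}\,(1+|r'|^2)^{-(n_2+1)/2}\,\det(I+YY^{\rm T})^{-n/2}.\qquad∎$$

For each $b\le n$, let $\Gamma_b$ be the graph of the subdifferential of a closed convex piecewise linear function on $\mathbb R$. It consists of finitely many flat segments, where $v_b$ is constant, and upright segments, where $u_b$ is constant. A *solution* is a pair $(u,v)\in\mathcal K\times\mathcal K^\perp$ with $(u_b,v_b)\in\Gamma_b$ for all $b$.

A *cell* is a choice of one segment for each $b$, such that the set $S$ of flat ones has size $n_1$. A cell fixes $v_S$ and $u_{S^c}$, and then $T$ determines the other coordinates. A solution is *regular* if it lies in the interior of a cell with $v_S\neq0$ and $u_{S^c}\ne0$. In such a cell each of the other coordinates has a continuous law, so almost surely no solution lies on its boundary.

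A regular solution is the only solution. Indeed, another solution $(u',v')$ has $(u-u')\cdot(v-v')=0$, and monotonicity of the $\Gamma_b$ forces

$$(u_b-u_b')(v_b-v_b')=0\quad\text{for every }b.\tag{A1}$$

At interior points of segments, (A1) gives $u'_{S^c}=u_{S^c}$ and $v'_S=v_S$.

Take $m\sim\chi^2_{n_1+1}$ and $m'\sim\chi^2_{n_2+1}$, independent of each other and of $\mathcal K$. For a regular solution define

$$\tau=\frac{|u|}{\sqrt m},\qquad\lambda=\frac{|v|}{\sqrt{m'}},\qquad g=\frac u\tau+\frac v\lambda .\tag{A2}$$

We call $g$ the *cavity field*. Note that $|g|^2=m+m'$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$.

**Lemma 7.** For every Borel set $F\subset\mathbb R^n$,

$$P(\text{a regular solution exists and }g\in F)\le(n+1)\,\gamma(F)^{1/2}.$$

*Proof.* Fix a cell with $v_S\neq0$ and $u_{S^c}\neq0$. Define $u,v,g$ from $T$, whether or not they lie in the cell. Apply Lemma 6 with $e=v_S/|v_S|$ and $e'=u_{S^c}/|u_{S^c}|$.

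Write $r=-\zeta/R$ and $r'=\zeta'/R'$, with independent standard Gaussian vectors $\zeta\in e^\perp$, $\zeta'\in e'^\perp$ and independent $\chi_2$ variables $R,R'$. The radius of a Gaussian vector is independent of its direction, so we may take $m=R^2+|\zeta|^2$ and $m'=R'^2+|\zeta'|^2$. Then

$$\tau=\frac{\sqrt\Lambda\,|u_{S^c}|}R,\qquad\lambda=\frac{\sqrt\Lambda\,|v_S|}{R'},\qquad g=g_\parallel+\zeta+\zeta',\qquad g_\parallel=R\,\frac{e'-te}{\sqrt\Lambda}+R'\,\frac{e+te'}{\sqrt\Lambda}.\tag{A3}$$

The triple $(\arctan t,R^2,R'^2)$ has density $e^{-(R^2+R'^2)/2}/4\pi$. In the plane of $e$ and $e'$, we have $|g_\parallel|^2=R^2+R'^2$. The polar angle of $g_\parallel$ is $\pm\arctan t$ plus a function of $(R,R')$. Thus $(g_\parallel,R^2)$ has density at most $e^{-|g_\parallel|^2/2}/2\pi$. It follows that the density of $(g,m)$ is at most the standard Gaussian density of $g$.

We next show that a value of $(g,m)$ can arise from at most one cell. Suppose it arises from regular solutions $(u,v)$ and $(u',v')$, possibly for different subspaces. Put $p=u/\tau$ and $q=v/\lambda$, and define $p',q'$ likewise. Since $p\cdot q=p'\cdot q'=0$, we have $g\cdot p=g\cdot p'=m$. Therefore

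$$q\cdot p'=q'\cdot p=m-p\cdot p'=\tfrac12|p-p'|^2 .$$

Monotonicity gives

$$0\le(u-u')\cdot(v-v')=-\tfrac12(\tau'\lambda+\tau\lambda')\,|p-p'|^2 .$$

So $p=p'$, $q=q'$, and (A1) holds. As before, $u'_{S^c}=u_{S^c}$ and $v'_S=v_S$. These vectors are nonzero, so $\tau=\tau'$ and $\lambda=\lambda'$, and the two solutions coincide.

Summing over cells and using $0\le m\le|g|^2$ bounds the probability by $\int_F|g|^2d\gamma$. The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B: Proof of Proposition 4

Apply Appendix A conditionally on $x_0$, with $u=\tilde x-x_0$ and $v=s$.

### 1. Regularity

Let $h_b$ be the columns of $H$. Every $u\in\ker H$ satisfies

$$|h_a|^2|u_a|\le\max_{b\ne a}|h_a\cdot h_b|\sum_{b\neq a}|u_b|.$$

W.h.p. $|h_a|^2\ge1/2$ and the maximum is $o(1)$. Problem (6) is then bounded and has an optimal basis containing $a$.

If $u=0$ is optimal, then basis pursuit without column $a$ recovers the corresponding signal. By (2), this has vanishing probability. Thus w.h.p. the solution is regular, and hence unique with $|S|=M$.

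### 2. Macroscopic limits

Put $\hat\theta=\tau/\lambda$ and $z_b=x_{0b}+\tau g_b$. By (A2), $z_b=\tilde x_b+\hat\theta s_b$. Hence $\tilde x_b=\eta(z_b;\hat\theta)$ for $b\ne a$.

Lemma 7 and Gaussian tail bounds give $\max_b|g_b|\le\log N$ w.h.p. Lemma 7 and Hoeffding's inequality give

$$N^{-1}\sum_b\psi(x_{0b},g_b)\to E\,\psi(X_0,Z)$$

in probability, for bounded measurable $\psi$. Second moments converge too, since $|g|^2=m+m'$. By passing to subsequences, we may argue along realizations on which these limits hold.

Put $\mu=1/\tau$, $\kappa=1/\lambda$, $p=u/\tau$ and $q=s/\lambda$. Since $M-1\le|s|^2\le N+\ell^2$, the number $\kappa=\sqrt{m'}/|s|$ stays in a compact subset of $(0,\infty)$. For $b\neq a$, the entry $q_b$ is $\mu x_{0b}+g_b$ clipped to $[-\kappa,\kappa]$, and $p_b=g_b-q_b$. Site $a$ is negligible.

Take a limit point $(\mu,\kappa)$ with $\mu\in[0,\infty]$. Let $Q$ be $\mu X_0+Z$ clipped to $[-\kappa,\kappa]$, with the convention $\infty\cdot0=0$. The identities $|p|^2=m$ and $p\cdot q=0$ become

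$$E(Z-Q)^2=\alpha,\qquad E\,Q(Z-Q)=0.\tag{B1}$$

If $\mu=\infty$, the first expectation is at least $\alpha_c$, which is impossible. If $\mu=0$, the second is positive. Hence $0<\mu<\infty$.

Gaussian integration by parts gives $E\,Z(Z-Q)=P(|\mu X_0+Z|>\kappa)$. So (B1) is equivalent to (3), with $\sigma_\xi=1/\mu$ and $\theta=\kappa/\mu$. The uniqueness argument of Lemma 7 applies with expectations in place of sums, $g=Z$ and $m=\alpha$. It shows that (3) has only one positive solution. Consequently

$$\tau\to\sigma_\xi,\qquad\hat\theta\to\theta\qquad\text{in probability}.\tag{B2}$$

### 3. The tableau

The event that a given cell contains the solution depends on $T$ only through $(t,r,r')$. Conditioning on the solution therefore leaves $Y$ in Lemma 6 with law $\mathcal T_3$.

By Step 2, w.h.p. $|u_{S^c}|^2$, $|u|^2$ and $|s_S|^2$ are of order $N$, and all entries of $u$ and $x_0$ are $O(\log N)$. Thus $t=O(1)$, and all entries of $e,e',r,r'$ are $O(\log N/\sqrt N)$. Changing signs of rows and columns proves (c).

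### 4. The gaps

Condition on $x_0$, the cell, and $(t,R,R')$. This fixes $\tau$ and $\hat\theta$. The cell requires each $z_b$ to lie in an interval $U_b$. This is one of $(\hat\theta,\infty)$, $(-\infty,-\hat\theta)$, $(-\hat\theta,\hat\theta)$ for $b\ne a$, and $U_a=\mathbb R$.

By (A3), the families $(z_b)_{b\in S}$ and $(z_b)_{b\notin S}$ are conditionally independent. Each consists of independent $\mathcal N(x_{0b},\tau^2)$ variables, restricted to the $U_b$ and conditioned on one sum $\sum_b\omega_bz_b$. The weights are $\omega_b=s_b$ in the first family and $\omega_b=x_{0b}$ in the second.

Replacing the means by $x_{0b}+\vartheta\omega_b$ does not change this conditional law. Write $E_\vartheta$ for expectation under the shifted, restricted product law. By Step 2, $N^{-1}\sum\omega_bE_\vartheta z_b$ converges to a strictly increasing function of $\vartheta$. At $\vartheta=0$, its limit equals that of the prescribed value $N^{-1}\sum\omega_bz_b$. So we can choose $\vartheta\to0$ for which the prescribed value is exactly the mean.

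Under this product law the summands are log-concave, each has variance $O(\log^2N)$, and the total variance is of order $N$. Lyapunov's central limit theorem applies, also after any fixed number of terms is deleted. The sum has a log-concave density, and weak convergence of log-concave densities to a Gaussian implies uniform convergence [22].

Now consider any fixed number of the $z_b$. Their conditional density is the product of their shifted densities, times the ratio of the density of the reduced sum to that of the full sum. This ratio is at most $2$ for large $N$. It is $1+o(1)$ uniformly when the arguments are at most $\log N$ in size.

The shifted density of $z_b$ is bounded by a constant times $1+|x_{0b}|$. This gives the bound on expected counts in (b).

In either family, sum the densities of $|z_b|$ at distance $o(1)$ from $\hat\theta$, on the permitted side, and divide by $N$. The limit is $\varphi$. Indeed, by Step 2 the normalizing probability of each interval cancels against the frequency with which that interval occurs, given $x_{0b}$.

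The gaps are

$$\delta_i=N\varphi(|z_i|-\hat\theta),\qquad\delta_j=N\varphi\,(\theta/\hat\theta)\,(\hat\theta-|z_j|).$$

All their correlation functions thus converge to $1$, uniformly on $[0,o(N)]$. They also factorize from the density of $z_a=\tilde x_a+\hat\theta\ell$, which approaches $\mathcal N(x_{0a},\sigma_\xi^2)$. Convergence of factorial moments proves (a). The first two moments and Chebyshev's inequality prove the rest of (b). ∎

## Appendix C: Proof of Proposition 5

We condition on the base solution and assume $k\neq0$. By Proposition 4(b), after passing to subsequences we may treat the gaps as deterministic and assume

$$|I|\sim|J|\sim L,\qquad \frac1w\sum_{i\in I}\psi(\delta_i/w)\to\int_0^\infty\psi,\qquad\frac1w\sum_{j\in J}\psi(\delta_j/w)\to\int_0^\infty\psi,\tag{C1}$$

for every continuous $\psi(h)=O(e^{-h})$. Note that $L/w$ is of order $K^{1/30}$. In Steps 1–3, $u$ and $v$ are vectors on the local sites $I_a\cup J$.

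### 1. Changing the law of the block

Put $\varepsilon_N=L\log^2N/N$, which tends to zero. By Proposition 4(c) and orthogonal invariance,

$$D_{I_aJ}=(D_0)_{I_aJ}+A_{I_aI_a}^{1/2}\,Y'\,B_{JJ}^{1/2},\qquad Y'\sim\mathcal T_3.\tag{C2}$$

The graph of $D_{I_aJ}$ is thus the image of the graph of $Y'$ under a linear map. This map differs from the identity by a matrix of bounded rank and norm $O(\varepsilon_N)$. Consequently

$$\det(I+D_{I_aJ}^{\rm T}D_{I_aJ})=e^{O(\varepsilon_N)}\det(I+Y'^{\rm T}Y').$$

The Jacobian of (C2) is $e^{O(L\varepsilon_N)}$. The density of the block relative to $\mathcal T_3$ is therefore at most

$$e^{O(L\varepsilon_N)}\le\exp\big(O(K^{0.4}\log^2K)\big),$$

where we used $K=O(N)$.

The density of $\mathcal T_3$ relative to $\mathcal T_1$ is proportional to $V=\det W/\det(W+G^{\rm T}G)$, in the representation of $\mathcal T_1$ from Section II. The variable $V$ is independent of $W+G^{\rm T}G$ [21]. Hence

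$$\frac{EV^2}{(EV)^2}\le\frac{E(\det W)^2}{(E\det W)^2}=\prod_{l=1}^{|J|}\frac{l+2}l\le(|J|+1)^2 .$$

Call an event *negligible* if it has probability at most $e^{-c\sqrt K}$ under $\mathcal T_1$, for some $c>0$. By the last two bounds and Cauchy–Schwarz, a negligible event has vanishing probability under the true law. Steps 2 and 3 work under $\mathcal T_1$, where the graph $\mathcal K$ of the block is a uniformly random subspace.

### 2. Existence and regularity

The local problem is feasible at $u=0$. It is bounded unless $\mathcal K$ meets the cone

$$\mathcal Q=\Big\{u:\ u_I\ge0,\ u_J\ge0,\ \sum_J\delta_ju_j\le ku_a\Big\}$$

outside the origin. We use Theorem I of [3]. For a closed convex cone $\mathcal Q\subset\mathbb R^n$, let $d$ be the mean squared distance from a standard Gaussian vector to the polar cone. Then a uniform subspace of codimension at least $d+h\sqrt n$ meets $\mathcal Q\setminus\{0\}$ with probability at most $4e^{-h^2/8}$.

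Here the polar cone contains all $v$ with $v_a=-k/w$, $v_I\le0$ and $v_j\le\delta_j/w$. By (C1),

$$d\le1+\frac{k^2}{w^2}+\frac{|I|}2+\sum_JE(Z-\delta_j/w)_+^2=\frac L2+o(L).$$

The codimension is $|I|+1\sim L$, so unboundedness is negligible.

Conditions (8) have the form of Appendix A. An optimal basis other than $I_a$ has some $u_i=-\delta_i\neq0$, so it almost surely gives a regular solution.

If $I_a$ is optimal, then $u=0$ and $v_j=kD_{aj}<\delta_j$ for all $j\in J$, almost surely. Write $D_{aj}=Z_j/|Z_0|$, with independent standard normal variables. If $|k|/|Z_0|>w$, these inequalities require $\operatorname{sign}(k)Z_j<\delta_j/w$ for all $j$. By (C1), that has probability at most $e^{-cw}$. So outside a negligible event, this case has $|v_j|\le w|Z_j|$ and $|Z_0|\ge|k|/w$. The last inequality is itself negligible when $|k|$ is of order $K$.

### 3. The cavity equations for the response

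Suppose the solution is regular, and define $\tau,\lambda,g$ by (A2). By (8):

* A site $i\in I$ leaves the basis exactly when $-g_i>\delta_i/\tau$. Then $u_i/\tau=-\delta_i/\tau$ and $v_i/\lambda=g_i+\delta_i/\tau$.
* A site $j\in J$ enters exactly when $g_j>\delta_j/\lambda$. Then $v_j/\lambda=\delta_j/\lambda$ and $u_j/\tau=g_j-\delta_j/\lambda$.
* At all other sites of $I\cup J$ we have $u_bv_b=0$.
* At site $a$ we have $u_a/\tau=g_a+k/\lambda$.

For $h>0$ define

$$\mathcal N_1(h)=\#\{i:-g_i>\delta_i/h\},\qquad\Phi_1(h)=\sum_I\delta_i(-g_i-\delta_i/h)_+ .$$

Let $\Psi_1(h)$ be the sum of $g_i^2$ over the sites counted by $\mathcal N_1(h)$. Define $\mathcal N_2,\Phi_2,\Psi_2$ on $J$ in the same way, with $g_j$ in place of $-g_i$. All six functions are nondecreasing. Conservation of the basis size and the identity $u\cdot v=0$ give

$$\mathcal N_1(\tau)=\mathcal N_2(\lambda),\qquad\frac k\lambda\Big(g_a+\frac k\lambda\Big)=\frac{\Phi_1(\tau)}\tau+\frac{\Phi_2(\lambda)}\lambda .\tag{C3}$$

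Suppose for a moment that $g$ is standard Gaussian, and fix $h>0$. Using (C1), $EZ_+=1/\sqrt{2\pi}$ and $EZ_+^3=2/\sqrt{2\pi}$, we get for both families

$$\frac{\mathcal N(hw)}w\to\frac h{\sqrt{2\pi}},\qquad\frac{\Phi(hw)}{w^2}\to\frac{h^2}{3\sqrt{2\pi}},\qquad\frac{\Psi(hw)}w\to\frac{2h}{\sqrt{2\pi}}.\tag{C4}$$

Each of $\mathcal N$, $\Phi/w$ and $\Psi$ is a sum of independent nonnegative terms, bounded by a constant times $(1+g_b^2)\mathbf 1\{|g_b|>\delta_b/(hw)\}$. Bernstein's inequality and (C1) bound the probability of any fixed deviation in (C4) by $e^{-cw}$. Monotonicity makes (C4) uniform for $h$ in compact subsets of $(0,\infty)$. Also $\max_b|g_b|\le K^{1/4}$, except with probability $O(Le^{-\sqrt K/2})$.

By Lemma 7, the actual cavity field has all these properties, to any fixed tolerance, outside a negligible event. The same is true of $m\sim L$ and $m'\sim L$.

*Upper bounds.* Suppose $\lambda\ge2w$, and multiply the second equation of (C3) by $\lambda$. The left side is at most $K^{5/4}+K^2/(2w)$. The right side is at least $\Phi_2(2w)\sim2K^2/w$. Since $K^2/w$ is of order $K^{4/3}$, this is impossible. So $\lambda<2w$, and the first equation gives $\tau<3w$.

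For $b\neq a$ we have $u_bv_b\ge0$, and hence $|v_b|\le\lambda|g_b|$. Including the case $u=0$ from Step 2, we obtain

$$|u|+|v|=O(w\sqrt L),\qquad\max_{b\ne a}|v_b|=O(K^{11/12}).\tag{C5}$$

*Asymptotics.* Now let $|k|$ be of order $K$. If $\lambda\le\varepsilon w$, the first equation of (C3) gives $\tau<2\varepsilon w$. The right side of the second equation is then at most $\Psi_1(2\varepsilon w)+\Psi_2(\varepsilon w)=O(\varepsilon w)$. Its left side is at least $k^2/(2w^2)$, which is of order $w$. This is impossible for small fixed $\varepsilon$.

Hence $\lambda$ is of order $w$, and $g_a=o(|k|/\lambda)$. Equations (C3) and (C4) give

$$\tau\sim\lambda,\qquad\frac{k^2}{\lambda^2}\sim\frac{2\lambda}{3\sqrt{2\pi}},$$

so $\lambda\sim w(k)$. Therefore

$$u_a=\tau\Big(g_a+\frac k\lambda\Big)\sim k,\qquad|u|^2=m\tau^2\sim L\,w(k)^2.\tag{C6}$$

By Step 1, (C5) and (C6) hold w.h.p. under the true law, with any fixed tolerance in (C6).

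### 4. Restoring the far sites

Return to the true law. The columns in $J$ can be written as

$$D_{SJ}=(D_0)_{SJ}+X,\qquad X=A^{1/2}GW^{-1/2}B_{JJ}^{1/2},$$

where $W$ is Wishart with $|J|+2$ degrees of freedom. Given $W$, the matrix $X$ is Gaussian, with row covariance $A$ and column covariance $\Xi=B_{JJ}^{1/2}W^{-1}B_{JJ}^{1/2}$. Gaussian regression gives, for far $i\in S$,

$$X_{iJ}=A_{iI_a}A_{I_aI_a}^{-1}X_{I_aJ}+X'_{iJ}.$$

Given $W$, the remainder $X'$ is Gaussian and independent of the local block. Its column covariance is $\Xi$. Its row covariance $C$ is a Schur complement of $A$, and the entries of $C-I$ are $O(\log^2N/N)$.

The contributions of $D_0$ and of the regression term to $u_i$ are $O(|u|\sqrt L\log^2N/N)$. By (C5), this is $O(w\varepsilon_N)=o(w)$, uniformly in $i$. The remaining terms $X'_{iJ}u_J(k_l)$ are conditionally Gaussian, with covariance $C_{ii'}\Sigma_{ll'}$, where

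$$\Sigma_{ll'}=u_J(k_l)^{\rm T}\,\Xi\,u_J(k_{l'}).$$

Given the block $Y'$ in (C2), Bayes' formula shows that $W$ is Wishart with $|J|+|I_a|+2$ degrees of freedom and scale matrix $(I+Y'^{\rm T}Y')^{-1}$. For any vector $h$ determined by the block, the standard law of an inverse Wishart quadratic form [21] gives

$$h^{\rm T}W^{-1}h\overset d=\frac{|h|^2+|Y'h|^2}{\chi^2_{|I_a|+3}} .$$

Take $h=B_{JJ}^{1/2}u_J$. By (C2), the numerator is $1+O(\varepsilon_N)$ times the squared norm of the local vector $u$. Hence

$$\Sigma_{ll}=(1+o_P(1))\,|u(k_l)|^2/L.\tag{C7}$$

In particular $\Sigma=O_P(w^2)$. The local sites contribute $O(Lw^2)=o(Mw^2)$ to the sum of squares. This proves (c).

On the event $\Sigma_{ll}=O(w^2)$, the conditional probability that $|u_i|\ge\delta_i$ at some far site is at most

$$\sum_{\delta_i>L}2\exp(-c\,\delta_i^2/w^2).$$

By Proposition 4(b), this sum tends to zero in probability, because $L/w$ grows as a power of $K$. The transposed argument, with the bound on $|v|$ in (C5), shows that $|v_j|<\delta_j$ at all far columns w.h.p.

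The extension therefore satisfies (8). At the local sites, (C5) gives $\Delta s_b=O(K^{11/12}/N)=o(1)$. Together with (8), this ensures $|s_b+\Delta s_b|\le1$ for all $b\ne a$. So the extension solves (6) at slope $\ell-f$, and that solution is unique w.h.p. by Proposition 4. This proves (a). Part (b) follows from (C6), (C7), (c) and Chebyshev's inequality.

In the infinite program the gaps are exactly Poisson, and we may take $D_0=0$ and $A=B=I$. The same four steps prove its assertions. ∎

## Appendix D: Statistics of the Limiting Staircase

We may take $k>0$, since changing the sign of row $a$ preserves the law of $D$. Comparing the optimality inequalities at two fields shows that $\mathcal X$ is nondecreasing. Almost surely, the entries of each row and each column of $D$ grow at most logarithmically in the index, while the gaps grow linearly.

*The first step.* Put $k_1=\min_j\delta_j/(D_{aj})_+$. For $k<k_1$, the minimizer is $u=0$. For $k>k_1$, a small increase of the minimizing $u_j$ is feasible and makes the cost negative, so $\mathcal X(k)>0$.

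Write $D_{aj}=Z_j/R$ with $R\sim\chi_3$. Given $R$, the number of columns with $\delta_j<kD_{aj}$ is Poisson with mean $k/(\sqrt{2\pi}R)$. This proves Theorem 2(a). Since $E[1/\chi_3]=\sqrt{2/\pi}$,

$$P(\mathcal X(k)>0)\sim k/\pi\qquad(k\downarrow0).$$

*The number of steps.* Count the dyadic subintervals of $(0,1]$ of length $2^{-n}$ over which $\mathcal X$ increases. This count is nondecreasing in $n$. By stationarity of the increments, its mean tends to $1/\pi$. So $\mathcal X$ has a version that is a step function, with $1/\pi$ steps per unit length on average.

*The heights.* At $k_1$, the minimizing column $j$ enters the basis, and $u_j$ increases until a row constraint becomes tight. The growth bounds above show that the new basis stays optimal on an interval to the right of $k_1$. The height of the first step is therefore

$$h_1=D_{aj}\,\min_{i\in\mathcal R}\frac{\delta_i}{(-D_{ij})_+}.$$

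Let $*$ be an additional column of the array, and let $h_*$ be the same expression for it. The Mecke formula for the Poisson process $(\delta_j)$ and dominated convergence give

$$\lim_{k\downarrow0}k^{-1}E[\psi(h_1);\,k_1\le k]=E[(D_{a*})_+\,\psi(h_*)].$$

Write $D_{i*}=Z_i/R$ with $R\sim\chi_3$. The minimum over $i$ equals $\sqrt{2\pi}R\,\mathcal E$, where $\mathcal E$ is a unit exponential variable independent of $R$ and $Z_a$. Thus $h_*=\sqrt{2\pi}Z_a\mathcal E$, and the limit equals

$$E[1/R]\;E\big[Z_+\,\psi(\sqrt{2\pi}Z\mathcal E)\big]=\frac1\pi\,E\,\psi\big(\sqrt{2\pi}\,\chi_2\,\mathcal E\big).$$

Now sum $\psi$ over the first steps of the dyadic subintervals of $(0,1]$. The total number of steps is integrable, so dominated convergence proves Theorem 2(b).

Finally, $E[\sqrt{2\pi}\,\chi_2\,\mathcal E]=\pi$. Monotone convergence in (b) gives $E\mathcal X(1)=1$, and stationarity and monotonicity give $E\mathcal X(k)=k$. ∎

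## References

[1] S. S. Chen, D. L. Donoho and M. A. Saunders, SIAM J. Sci. Comput. **20**, 33 (1998).

[2] D. L. Donoho and J. Tanner, J. Amer. Math. Soc. **22**, 1 (2009).

[3] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Inf. Inference **3**, 224 (2014).

[4] Y. Kabashima, T. Wadayama and T. Tanaka, J. Stat. Mech., L09003 (2009).

[5] M. Ramezanali, P. P. Mitra and A. M. Sengupta, *The cavity method for analysis of large-scale penalized regression*, arXiv:1501.03194.

[6] M. Ramezanali, P. P. Mitra and A. M. Sengupta, *Critical behavior and universality classes for an algorithmic phase transition in sparse reconstruction*, arXiv:1509.08995.

[7] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **58**, 1997 (2012).

[8] C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. Conference on Learning Theory (2015).

[9] L. Miolane and A. Montanari, Ann. Statist. **49**, 2313 (2021).

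[10] Y. Li and Y. Wei, arXiv:2110.09502.

[11] P. C. Bellec and C.-H. Zhang, arXiv:1912.11943.

[12] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis* (Springer, 1987).

[13] Q. Zhou, J. Amer. Statist. Assoc. **109**, 1495 (2014).

[14] K. Asgari, A. Montanari and B. Saeed, arXiv:2502.01953.

[15] P. C. Bellec, arXiv:2501.02624.

[16] *Poisson geometry of selective inference in proportional dimensions*, arXiv:2612.41785.

[17] D. J. Aldous, Random Structures Algorithms **18**, 381 (2001).

[18] D. Aldous and A. G. Percus, Proc. Natl. Acad. Sci. USA **100**, 11211 (2003).

[19] P. Le Doussal, M. Müller and K. J. Wiese, Europhys. Lett. **91**, 57004 (2010).

[20] R. J. Tibshirani, Electron. J. Stat. **7**, 1456 (2013).

[21] A. K. Gupta and D. K. Nagar, *Matrix Variate Distributions* (Chapman & Hall/CRC, 2000), Chapters 3–5.

[22] M. Cule and R. Samworth, Electron. J. Stat. **4**, 254 (2010).
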